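\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\boldsymbol{a}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Necessary and Sufficient Conditions for Feasible Pairings:\\ A Sharp D-Stability Test for Non-Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a given input-output pairing makes a real non-square gain matrix D-stable, that is, stable under arbitrary detuning and failure of individual inputs. Tong and Su proved that Volterra-Lyapunov stability of every squared matrix is sufficient. We give a condition that is necessary and sufficient. With $m\ge3$ outputs and any number of inputs, D-stability holds exactly when all configurations with at most $2m-3$ active inputs are stable. This bound is sharp, and we determine the optimal bound for every distribution of the inputs among the outputs. For $m\le3$ the criterion is a finite list of inequalities in the minors of the squared matrices. For $m\ge4$, D-stability of the squared matrices and their principal submatrices is no longer enough, and the missing condition is D-semistability of an explicit family of Schur complements. We also weaken the Volterra-Lyapunov hypothesis to a half-plane condition on each squared matrix. This is the weakest sufficient condition of its kind that holds in all dimensions, passes to principal submatrices and block triangular compositions, and admits the Volterra-Lyapunov stable matrices of order at most two.
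\end{abstract}

\section{Introduction}

A decentralized integral controller should tolerate the detuning or loss of any of its loops. For a stable square plant under low gain, this requirement leads to D-stability of the steady-state gain matrix and of its principal submatrices \cite{campo}. Volterra-Lyapunov stability is the standard sufficient condition \cite{cross}, and an exact condition is available for three loops \cite{cain,yufan}.

Many plants have more inputs than outputs. A pairing then assigns a block of inputs to each output, and the inputs of a block share one integrator. Detuning one input changes the direction of a column of the effective gain matrix as well as its length, so the square theory does not apply directly. Integral controllability of such processes is studied in \cite{zhang,su2025}.

The matrix problem has been approached through the \emph{squared matrices}, which keep one input from each block. Su \cite{su2024} proved that a common diagonal Lyapunov solution for these matrices implies D-stability of the non-square matrix, and conjectured that separate solutions suffice. Tong and Su \cite{tong2024,tong2026} proved the conjecture and asked for necessary and sufficient conditions. To our knowledge, theirs is the strongest general result on this problem. Casasanta and Simpson-Porco \cite{casasanta} recently characterized robust block D-stability by a Lyapunov condition. In their setting each local controller is detuned as a whole, so the proportions among its inputs stay fixed.

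Robust stability theory offers a second approach. The edge theorem \cite{bhh}, applied one column at a time as in \cite{wang}, reduces the problem to two active inputs per block, hence to $2m$ active inputs for $m$ outputs. General multilinear families admit no reduction to a proper subset of their parameter box \cite{ackermann}, so any further gain must come from the structure of the problem.

The primary contribution of this paper is an exact criterion (Theorem~\ref{thm:main}): beyond the squared matrices, one needs to mix two inputs in at most $m-3$ blocks, and only in the limit where those blocks have infinite gain. For $m\le3$ this answers the question of Tong and Su in closed form (Corollary~\ref{cor:small}). We then prove that the resulting number of active inputs is optimal for every $m$ and all block sizes (Theorem~\ref{thm:sharp}). Finally, we identify the largest class of square matrices, subject to natural closure rules, that can replace the Volterra-Lyapunov class in the theorem of Tong and Su (Theorem~\ref{thm:half}). For $m\ge4$ the exact criterion is a reduction to D-stability and D-semistability of square matrices. We do not give a closed form for those classical properties.

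\section{Decentralized Stabilization with Redundant Inputs}

We use the framework of \cite{tong2026}. Let $A=H(0)\in\mathbb R^{m\times n}$ be the steady-state gain of a stable plant. A pairing divides its columns into blocks,
\[
A=[\ba_{1,1},\dots,\ba_{1,p_1}\mid\dots\mid\ba_{m,1},\dots,\ba_{m,p_m}],\qquad p_j\ge1,\quad \textstyle\sum_jp_j=n .
\]
Block $j$ is \emph{redundant} if $p_j\ge2$. Column $j$ of the mixing matrix $K\in\mathbb R^{n\times m}$ has entries $k_{j,r}>0$ in the rows of block $j$ and zeros elsewhere. A \emph{configuration} is a matrix $E=\diag(\varepsilon_{j,r})$ with all $\varepsilon_{j,r}\ge0$. Under the controller $\dot x=-\eta y$, $u=EKx$ with small $\eta>0$, the slow dynamics are $\dot x=-\eta AEKx$. The numbers $k_{j,r}$ can be absorbed into $E$, so we take them equal to $1$. Then
\begin{equation}\label{eq:AEK}
AEK=\Big[\sum_r\varepsilon_{1,r}\ba_{1,r},\ \dots,\ \sum_r\varepsilon_{m,r}\ba_{m,r}\Big].
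\end{equation}

A square matrix is called \emph{stable} if its eigenvalues have positive real parts, and \emph{semistable} if they have non-negative real parts. We write $[m]=\{1,\dots,m\}$, $M_\alpha$ for the principal submatrix on $\alpha\subseteq[m]$, and $M/M_\alpha$ for its Schur complement. By convention $\det M_\emptyset=1$ and $M/M_\emptyset=M$.

\begin{definition}\label{def:D}
An input is \textbf{active} if $\varepsilon_{j,r}>0$. A configuration $E$ is \textbf{stable} if $(AEK)_\alpha$ is stable, where $\alpha$ is the set of blocks with an active input. The partitioned matrix $A$ is \textbf{D-stable} if every configuration is stable.
\end{definition}

\begin{note}
The other principal submatrices of $(AEK)_\alpha$ are obtained by switching off more blocks. Thus Definition~\ref{def:D} is the property of \cite[Definition 1 and Note 1]{tong2026} with a mixing matrix that uses every input. That paper also permits $k_{j,r}=0$, which deletes a column of $A$. Applied to the remaining columns, our results cover every $K$ with a nonzero entry in each block. If inputs may be discarded freely, a suitable $K$ exists exactly when one that keeps a single input per block is suitable, which is a square problem.
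\end{note}

\subsection{Squared Matrices, Mixed Matrices and Half-Plane Stability}

\begin{definition}
A \textbf{squared matrix} of $A$ is an $m\times m$ matrix whose $j$-th column is a column of block $j$, for every $j$. Let $J$ be a set of redundant blocks. A \textbf{$J$-mixed matrix} is defined in the same way, except that for $j\in J$ its $j$-th column is a convex combination of two columns of block $j$.
\end{definition}

\begin{definition}
A real square matrix $M$ is
\begin{enumerate}
\item a \textbf{P-matrix} if all its principal minors are positive;
\item \textbf{D-(semi)stable} if $MD$ is (semi)stable for every positive diagonal $D$;
\item \textbf{totally D-stable} if all its principal submatrices are D-stable;
\item \textbf{Volterra-Lyapunov stable} if $MD+DM^T$ is positive definite for some positive diagonal $D$;
\item \textbf{half-plane stable} if it is totally D-stable and $\det(M_\alpha+Z)\ne0$ for every $\alpha$ and every complex diagonal $Z$ whose diagonal entries have positive real parts.
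\end{enumerate}
\end{definition}

The last name refers to the half-plane property of polynomials \cite{cosw}. After a Cayley transform it is a condition of structured singular value type \cite{packard}; see \cite{lee} for such conditions in the square theory.

A totally D-stable matrix is a P-matrix. If all squared matrices are P-matrices, then so are all mixed matrices and all the matrices $(AEK)_\alpha$ of Definition~\ref{def:D}, because minors are linear in each column (compare \cite{jt}).

We will also use the condition
\begin{equation}\label{eq:star}
\max_j\,\re\big(\overline{w_j}\,(Mw)_j\big)>0\qquad\text{for every complex vector }w\ne0 .
\end{equation}
It passes to principal submatrices, and it excludes $(M+Z)w=0$ whenever $Z$ is diagonal with $\re z_j\ge0$ for all $j$. Taking $Z=-\lambda D^{-1}$ with $\re\lambda\le0$ gives D-stability, so \eqref{eq:star} implies half-plane stability. A Volterra-Lyapunov stable matrix has $\re(w^*D^{-1}Mw)>0$. It therefore satisfies \eqref{eq:star} and is half-plane stable.

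The next lemma collects standard facts. Part (ii) is essentially Johnson's criterion \cite{johnson}, and part (iii) is due to Cain \cite{cain}. For a $3\times3$ P-matrix $M=(m_{jl})$, put
\[
\Phi(M)=\sum_{l=1}^3\sqrt{m_{ll}\det M_{[3]\setminus\{l\}}}-\sqrt{\det M}.
\]

\begin{lemma}\label{lem:square}
Let $M$ be a P-matrix of order $m$.
\begin{enumerate}
\item[(i)] If $M$ is D-semistable, then $\det(M(I-U)+zU)\ne0$ for $\re z>0$ and $U=\diag(u_j)$ with $0\le u_j\le1$. Moreover, $M/M_J$ is D-semistable for every $J\subsetneq[m]$.
\item[(ii)] If $\det(M+\ii X)\ne0$ for every positive diagonal $X$, then $M$ is D-stable.
\item[(iii)] If $m\le2$, then $M$ is D-stable. If $m=3$, then $M$ is D-stable exactly when $\Phi(M)>0$, and D-semistable exactly when $\Phi(M)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0<u_j<1$ the first assertion is equivalent to D-semistability. For $0\le u_j\le1$ the polynomial
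\begin{equation}\label{eq:expand}
\det(M(I-U)+zU)=\sum_{\alpha\subseteq[m]}z^{m-|\alpha|}\det M_\alpha\prod_{j\in\alpha}(1-u_j)\prod_{j\notin\alpha}u_j
\end{equation}
is positive at $z=1$, so Hurwitz's theorem on limits of zero-free functions extends the assertion to the boundary. If $u_j=0$ for $j\in J$ and $U'$ is the rest of $U$, then
\begin{equation}\label{eq:schur}
\det(M(I-U)+zU)=\det M_J\cdot\det\big((M/M_J)(I-U')+zU'\big).
\end{equation}
This gives the second assertion.

(ii) By the Fisher--Fuller theorem \cite{ff}, a real matrix with positive leading principal minors has a positive diagonal $D$ with $MD$ stable. As $D$ varies, the hypothesis and $\det M>0$ keep all eigenvalues off the imaginary axis.

(iii) The polynomial $\det(sI+MD)$ has positive coefficients, which settles $m\le2$. For $m=3$, the Routh--Hurwitz condition is
\[
\Big(\sum_ld_lm_{ll}\Big)\Big(\sum_ld_l^{-1}\det M_{[3]\setminus\{l\}}\Big)>\det M,
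\]
with $\ge$ for semistability. By the Cauchy--Schwarz inequality, the left side attains the minimum $(\Phi(M)+\sqrt{\det M})^2$.
\end{proof}

\section{Main Results}

The proofs rest on three lemmas. The first separates stability from semistability. The second adapts the value-set argument of the edge theorem \cite{bhh}. The third supplies the extremal examples.

\begin{lemma}[Boundary Lemma]\label{lem:boundary}
If every squared matrix of $A$ is totally D-stable and $AEK$ is semistable for every configuration $E$, then $A$ is D-stable.
\end{lemma}

\begin{proof}
The matrix $(AEK)_\alpha$ of Definition~\ref{def:D} is a P-matrix, so its eigenvalues are the nonzero eigenvalues of $AEK$. It remains to exclude $\det(\ii\omega I+AEK)=0$ with real $\omega\ne0$. Suppose this occurs, and choose such an $E$ with the fewest active inputs. Since the squared matrices are totally D-stable, some block has two active inputs. Let $\varepsilon,\varepsilon'$ be their gains and fix all other gains. They enter a single column of \eqref{eq:AEK}, so
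\[
\det(sI+AEK)=f_0(s)+\varepsilon f_1(s)+\varepsilon'f_2(s)
\]
for polynomials $f_0,f_1,f_2$.

Suppose $f_1(\ii\omega)$ and $f_2(\ii\omega)$ are linearly independent over $\mathbb R$. For $s$ near $\ii\omega$, the equation $f_0+\varepsilon f_1+\varepsilon'f_2=0$ has a real solution $(\varepsilon,\varepsilon')$ that is continuous in $s$, and hence positive. Taking $\re s>0$ contradicts semistability.

Otherwise the equation at $s=\ii\omega$ holds along a line through $(\varepsilon,\varepsilon')$. This line meets the boundary of the non-negative quadrant, which contradicts the choice of $E$.
\end{proof}

\begin{lemma}[Edge Lemma]\label{lem:edge}
Let $\Sigma_1,\dots,\Sigma_m$ be simplices of positive dimension, and let $\Gamma_j$ be the union of the edges of $\Sigma_j$. Let $F:\prod_j\Sigma_j\to\mathbb C$ be affine in each component, with no zero on $\prod_j\Gamma_j$. Suppose there is a tuple of vertices $\theta^\circ$ such that $F(\theta)\ne0$ whenever $\theta$ differs from $\theta^\circ$ in at most one component. Then $F$ has no zero.
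\end{lemma}

\begin{proof}
We replace $\Gamma_j$ by $\Sigma_j$ for $j=1,\dots,m$ in turn. At step $j$, the other components range over the connected set $Q=\prod_{l<j}\Sigma_l\times\prod_{l>j}\Gamma_l$, and $F$ has no zero on $\Gamma_j\times Q$. The set $Q_0=\{\vartheta\in Q:0\in F(\Sigma_j,\vartheta)\}$ is closed by compactness.

If $\vartheta\in Q_0$, Carath\'eodory's theorem writes $0$ as a convex combination of the images of at most three vertices of $\Sigma_j$. No edge has $0$ in its image, so $0$ is interior to a nondegenerate triangle formed by three such images. This persists when $\vartheta$ is perturbed, so $Q_0$ is open. It omits the point given by $\theta^\circ$, and is therefore empty.
\end{proof}

\begin{lemma}[Extremal Construction Lemma]\label{lem:extremal}
For every $m\ge4$ there is a real $m\times(2m-3)$ matrix with block sizes $(1,1,1,2,\dots,2)$ that is not D-stable, although every configuration with at least one inactive input is stable.
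\end{lemma}

\begin{proof}
See Appendix~\ref{app:extremal}.
\end{proof}

\subsection{Illustrative Example: $2\times1\times1\times1$ Configuration}\label{sec:example}

A single redundant input can destabilize a system whose squared matrices are all totally D-stable. Let
\[
A=\left[\begin{array}{cc|c|c|c}
1&1&0&-200&-1\\ 1&0&1&-200&0\\ 0&0&1&1&0\\ 0&200&0&0&1
\end{array}\right],
\qquad
M_0=\begin{bmatrix}1&0&-200\\1&1&-200\\0&1&1\end{bmatrix}.
\]

\noindent\textit{Step 1: The first input of block 1 alone.}
The squared matrix is block triangular with diagonal blocks $M_0$ and $[1]$. All principal minors of $M_0$ equal $1$, except for $\det(M_0)_{\{2,3\}}=201$. Thus $\Phi(M_0)=\sqrt{201}+1>0$, and this squared matrix is totally D-stable.

\medskip\noindent\textit{Step 2: The second input of block 1 alone.}
The squared matrix is block triangular with respect to $\{1,4\}$ and $\{2,3\}$. Both diagonal blocks are P-matrices of order two, so it is totally D-stable as well.

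\medskip\noindent\textit{Step 3: Both inputs.}
For $E=I$,
\[
\det(sI+AK)=s^4+5s^3+409s^2+807s+40402 .
\]
The third Hurwitz determinant is $5\cdot409\cdot807-807^2-5^2\cdot40402=-10984$. Hence $A$ is not D-stable.

\subsection{The Exact Criterion}

Let $q$ be the number of redundant blocks, and put
\begin{equation}\label{eq:nu}
\nu=m+\min\{q,\ \max(m-3,0)\}.
\end{equation}
Thus $\nu=m$ for $m\le3$, and $\nu\le2m-3$ for $m\ge3$.

\begin{theorem}\label{thm:main}
For a partitioned matrix $A\in\mathbb R^{m\times n}$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is D-stable.
\item[(b)] Every configuration with at most $\nu$ active inputs is stable.
\item[(c)] Every squared matrix is totally D-stable, and $M/M_J$ is D-semistable for every set $J$ of redundant blocks with $1\le|J|\le m-3$ and every $J$-mixed matrix $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Configurations with at most one active input per block show that the squared matrices are totally D-stable. If $M$ is as in (c) and $D$ is positive diagonal, then $MD=AEK$ for a configuration with at most $m+|J|\le\nu$ active inputs. So $M$ is a D-stable P-matrix, and Lemma~\ref{lem:square}(i) gives (c).

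Assume (c), and fix $z$ with $\re z>0$. By Lemma~\ref{lem:boundary}, it suffices to show that $\det(zI+AEK)\ne0$ for all $E$. We treat $ze_j$ as one more column of block $j$, where $e_j$ is the $j$-th unit vector. Let $\Sigma_j$ be the simplex of probability vectors $\theta_j=(\theta_{j,0},\dots,\theta_{j,p_j})$, and define
\[
F(\theta)=\det\Big[\theta_{j,0}\,ze_j+\sum_{r=1}^{p_j}\theta_{j,r}\ba_{j,r}\Big]_{j=1}^m .
\]
Each $\det(zI+AEK)$ is a positive multiple of a value of $F$. We verify the hypotheses of Lemma~\ref{lem:edge}.

Let $\theta^\circ$ have $\theta^\circ_{j,0}=1$ for all $j$. If $\theta$ differs from $\theta^\circ$ only in component $j$, then
\[
F(\theta)=z^{m-1}\Big(\theta_{j,0}z+\sum_r\theta_{j,r}(\ba_{j,r})_j\Big).
\]
This is nonzero, because each $(\ba_{j,r})_j$ is a diagonal entry of a P-matrix.

Now let every $\theta_j$ lie on an edge, and let $J$ be the set of $j$ for which this edge joins two columns of $A$. Each remaining edge joins $ze_j$ to a column of $A$. Hence
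\[
F(\theta)=\det(M(I-U)+zU),
\]
where $M$ is $J$-mixed and $u_j=\theta_{j,0}$ vanishes for $j\in J$. Both $M$ and $M/M_J$ are P-matrices, the principal minors of the latter being $\det M_{J\cup\alpha}/\det M_J$.

If $|J|\le m-3$, then $M/M_J$ is D-semistable by (c), including when $J=\emptyset$. Then $F(\theta)\ne0$ by \eqref{eq:schur} and Lemma~\ref{lem:square}(i) applied to $M/M_J$.

If $|J|\ge m-2$, only the sets $\alpha\supseteq J$ contribute to \eqref{eq:expand}. So $F(\theta)=c_0+c_1z+c_2z^2$ with $c_0,c_1,c_2\ge0$ not all zero, and $\re(F(\theta)/z)>0$.

Lemma~\ref{lem:edge} now shows that $F$ has no zero, which proves (a).
\end{proof}

\begin{corollary}\label{cor:small}
Let the number of inputs and the block sizes be arbitrary.
\begin{enumerate}
\item[(i)] For $m\le2$, $A$ is D-stable if and only if every squared matrix is a P-matrix.
\item[(ii)] For $m=3$, $A$ is D-stable if and only if every squared matrix $M$ is a P-matrix with $\Phi(M)>0$.
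\item[(iii)] For $m=4$, $A$ is D-stable if and only if every squared matrix is totally D-stable and, for every redundant block $j$ and every $\{j\}$-mixed matrix $M$,
\begin{equation}\label{eq:four}
\sum_{l\ne j}\sqrt{\det M_{\{j,l\}}\,\det M_{[4]\setminus\{l\}}}\ \ge\ \sqrt{m_{jj}\det M}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(c) with Lemma~\ref{lem:square}(iii). Inequality \eqref{eq:four} is $m_{jj}\Phi(M/M_{\{j\}})\ge0$.
\end{proof}

Every minor in \eqref{eq:four} is an affine function of a single mixing parameter in $[0,1]$. The next theorem shows that $\nu$ cannot be lowered in any case.

\begin{theorem}\label{thm:sharp}
For every $m\ge1$ and all block sizes $p_1,\dots,p_m\ge1$, there is a real matrix with these block sizes that is not D-stable, although every configuration with fewer than $\nu$ active inputs is stable. In particular, whenever $n>m\ge4$, total D-stability of all squared matrices does not imply D-stability.
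\end{theorem}

\begin{proof}
We first find a matrix with $\nu-m$ blocks of size two and all other blocks of size one, which is not D-stable and in which a configuration can fail only if all $\nu$ inputs are active.

For $m=1$ take $[-1]$. For $m=2,3$ take $I+3P$, where $P$ is a cyclic permutation matrix of order $m$. It has an eigenvalue with negative real part, and its proper principal submatrices are triangular with unit diagonal.

For $m\ge4$ take the matrix of Lemma~\ref{lem:extremal} and a configuration $E$ that is not stable. All gains in $E$ are positive. In $2m-3-\nu$ of the blocks of size two, replace the two columns by the single column $\varepsilon_{j,1}\ba_{j,1}+\varepsilon_{j,2}\ba_{j,2}$. The matrix $AEK$ is still realized. A configuration of the new matrix with an inactive input corresponds to one of the old matrix with an inactive input, and so is stable.

Since $\nu-m\le q$, we can permute outputs and blocks simultaneously so that the blocks of size two lie at positions with $p_j\ge2$. Then repeat columns within blocks until the sizes are $p_1,\dots,p_m$. A configuration that is not stable must activate a copy of each of the $\nu$ original columns. The last assertion follows because $\nu>m$ when $n>m\ge4$.
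\end{proof}

\subsection{Conditions on the Squared Matrices Alone}

We now ask how far the Volterra-Lyapunov hypothesis can be relaxed if each squared matrix is to be tested separately.

\begin{definition}\label{def:class}
Let $\mathcal C$ be a class of real square matrices of arbitrary orders. It is \textbf{admissible} if
\begin{enumerate}
\item it contains the Volterra-Lyapunov stable matrices of order at most two;
\item it contains the principal submatrices of its members;
\item it contains every matrix that, after a simultaneous permutation of rows and columns, is block triangular with diagonal blocks in $\mathcal C$.
\end{enumerate}
It \textbf{certifies D-stability} if every non-square partitioned matrix, of any size, whose squared matrices all lie in $\mathcal C$ is D-stable.
\end{definition}

In these terms, \cite[Theorem 1]{tong2026} says that the Volterra-Lyapunov stable matrices certify D-stability. The half-plane stable matrices contain them, and form an admissible class because the determinant of a block triangular matrix factors.

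\begin{theorem}\label{thm:half}
\begin{enumerate}
\item[(i)] If every squared matrix of $A$ is half-plane stable, then $A$ is D-stable.
\item[(ii)] Every admissible class that certifies D-stability consists of half-plane stable matrices.
\item[(iii)] For $m\ge6$ and any block sizes, there is a nonempty open set of matrices $A$ for which every squared matrix is half-plane stable and none is Volterra-Lyapunov stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $y^T(zI+AEK)=0$ with $y\in\mathbb C^m\setminus\{0\}$ and $\re z>0$. Let $\alpha$ be the support of $y$, and put $z_{j,r}=-y^T\ba_{j,r}/y_j$ for $j\in\alpha$. Column $j$ of the equation reads $\sum_r\varepsilon_{j,r}z_{j,r}=z$. Hence $\re z_{j,\kappa_j}>0$ for some $\kappa_j$. Let $M$ be a squared matrix with column $\ba_{j,\kappa_j}$ for each $j\in\alpha$. Then
\[
y_\alpha^T\big(M_\alpha+\diag(z_{j,\kappa_j})\big)=0,
\]
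contrary to half-plane stability. So every $AEK$ is semistable, and Lemma~\ref{lem:boundary} applies.

(ii) Let $\mathcal C$ be such a class, and let $M\in\mathcal C$ have order $\ell$. Repeating a column of $M$ gives a non-square matrix whose squared matrices equal $M$. Hence $M$ is totally D-stable. Since $\mathcal C$ is closed under principal submatrices, it remains to exclude $\det(M+Z)=0$ for $Z=\diag(z_j)$ with all $\re z_j>0$.

Suppose such a $Z$ exists. Choose $\varepsilon>0$ so that $b_j=1-\varepsilon\im z_j>0$ for all $j$. Then choose $\beta>0$ so that $\rho_j=\varepsilon\re z_j-\beta b_j>0$ for all $j$, and put $\gamma_j=(1+\beta^2)b_j$. These choices give
\begin{equation}\label{eq:gadget}
\ii+\rho_j+\frac{\gamma_j}{\beta+\ii}=\varepsilon z_j .
\end{equation}
The matrix $N_j=\begin{bmatrix}\rho_j&-1\\ \gamma_j&\beta\end{bmatrix}$ is Volterra-Lyapunov stable, with $D=\diag(1,\gamma_j)$. Define $A\in\mathbb R^{2\ell\times3\ell}$ by
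\[
\ba_{j,1}=\begin{bmatrix}Me_j\\0\end{bmatrix},\qquad
\ba_{j,2}=\begin{bmatrix}\rho_je_j\\ \gamma_je_j\end{bmatrix},\qquad
\ba_{\ell+j,1}=\begin{bmatrix}-e_j\\ \beta e_j\end{bmatrix}\qquad(j\in[\ell]).
\]
Consider the squared matrix that uses $\ba_{j,1}$ exactly for $j\in\alpha\subseteq[\ell]$. List first the index pairs $\{j,\ell+j\}$ with $j\notin\alpha$, then $\alpha$, then $\ell+\alpha$. In this order the matrix is block upper triangular, with diagonal blocks $N_j$, $M_\alpha$ and copies of $[\beta]$. So all squared matrices lie in $\mathcal C$, and $A$ must be D-stable.

Give the columns $\ba_{1,1},\dots,\ba_{\ell,1}$ the gain $\varepsilon$, and all other columns the gain $1$. By \eqref{eq:gadget},
\[
\det(\ii I+AEK)=\det\begin{bmatrix}\varepsilon M+\diag(\rho_j+\ii)&-I\\ \diag(\gamma_j)&(\beta+\ii)I\end{bmatrix}
=(\beta+\ii)^\ell\varepsilon^\ell\det(M+Z)=0 .
\]
This is a contradiction.

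(iii) See Appendix~\ref{app:gap}.
\end{proof}

\section{Discussion and Open Problems}

Theorem~\ref{thm:main}(c) has a direct control interpretation. The Schur complement $M/M_J$ is the gain seen by the other loops when the loops in $J$ are much faster. Suppose a pairing tolerates every configuration with at most one active input per output, but is not D-stable. Then it fails in a configuration where some fast loops each use two inputs and at least three slower loops each use one.

The exact criterion accepts pairings that the Volterra-Lyapunov test rejects already for three outputs. The first three rows and first four columns of the matrix in Section~\ref{sec:example} form a D-stable matrix, by Corollary~\ref{cor:small}(ii). Yet its squared matrix $M_0$ is not even half-plane stable. If it were, Theorem~\ref{thm:half}(i) would make the full $4\times5$ example D-stable.

Our results, like the theorem they extend, concern the steady-state gain matrix. For each stable configuration, singular perturbation theory gives stability of the active closed loop for small $\eta$. We do not claim a bound on $\eta$ that is uniform in $E$.

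\medskip
\noindent\textbf{Open Problem: Uniform Gain Bounds for Non-Square Systems}

For controllers that are detuned as whole blocks, robust block D-stability yields a uniform gain bound \cite{casasanta}. Determine which D-stable non-square matrices $A$ have the following property: for every stable plant with $H(0)=A$, one bound on $\eta$ serves all configurations with $0\le\varepsilon_{j,r}\le1$.

\section{Conclusion}

For a given pairing, a non-square matrix is D-stable exactly when its squared matrices are totally D-stable and the Schur complements arising from at most $m-3$ mixed blocks are D-semistable. The corresponding number \eqref{eq:nu} of active inputs is optimal for all block sizes, and the criterion is in closed form for up to three outputs. When only the squared matrices are tested, Volterra-Lyapunov stability can be replaced by half-plane stability, and by no larger admissible class.

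\appendix

\section{Proof of Lemma \ref{lem:extremal}}\label{app:extremal}

We start from a $3\times3$ matrix on the boundary of D-stability and attach $k=m-3$ loops with mixing parameters $t=(t_1,\dots,t_k)$. They are arranged so that instability occurs at the centre of a small cube of parameters and nowhere on its boundary. Write $|t|=\max_j|t_j|$. Implied constants depend only on $m$.

\subsubsection*{A Strict Local Minimum of $\Phi$}

Let
\[
P=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\qquad S_0=I+2P .
\]
Then $S_0$ is a normal P-matrix with eigenvalues $3$ and $\pm\ii\sqrt3$. The function $\Phi$ is smooth near $S_0$, and $\Phi(S_0)=0$. For $u=(0,a,1)^T$ and $v=(0,1,b)^T$, computing the minors gives
\[
\Phi(S_0+\tau uv^T)=\sqrt{1+(a+b-2)\tau}+2\sqrt{(1+a\tau)(1+b\tau)}-\sqrt{9+(4ab+a+b-2)\tau}.
\]
The coefficient of $\tau$ is
\begin{equation}\label{eq:first}
\Phi'(S_0)[uv^T]=\tfrac23\big(3-(a-2)(b-2)\big).
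\end{equation}
When it vanishes, we have $ab=2\sigma-1$ with $\sigma=a+b$, and the coefficient of $\tau^2$ is
\begin{equation}\label{eq:second}
-\tfrac18(\sigma-2)^2-\tfrac14(a-b)^2+\tfrac38\big(\sigma-\tfrac23\big)^2=2\sigma-\tfrac43 .
\end{equation}

For $j\in[k]$ put $u_j=(0,2+j,1)^T$ and $v_j=(0,1,2+3/j)^T$. In this appendix, $U$ and $V$ denote the $3\times k$ matrices with these columns. By \eqref{eq:first}, $\Phi'(S_0)[u_jv_l^T]=2(1-j/l)$, which vanishes only for $j=l$. For a strictly upper triangular real matrix $G=(g_{jl})$, define
\[
T=\diag(t_j),\qquad L=I+GT,\qquad S(t)=S_0+UTL^{-1}V^T .
\]
Then
\[
S(t)=S_0+\sum_jt_ju_jv_j^T-\sum_{j<l}g_{jl}t_jt_l\,u_jv_l^T+O(|t|^3).
\]
The Taylor expansion of $\Phi(S(t))$ has no constant or linear term. By \eqref{eq:second}, the coefficient of $t_j^2$ is $2(4+j+3/j)-\frac43>2$. For $j<l$, the coefficient of $t_jt_l$ is
\[
\Phi''(S_0)[u_jv_j^T,u_lv_l^T]-2(1-j/l)\,g_{jl}.
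\]
Fix $g_{jl}$ so that this is zero. It follows that
\begin{equation}\label{eq:min}
\Phi(S(t))\ge|t|^2\qquad\text{for all sufficiently small }t .
\end{equation}

\subsubsection*{The Construction}

Let $\zeta=e^{-2\pi\ii/3}$ and $\xi=(1,\zeta,\zeta^2)^T/\sqrt3$, so that $S_0\xi=-\ii\sqrt3\,\xi$. Each $v_j^T\xi$ is nonzero, and $w\mapsto\xi^*w$ maps $\mathbb R^3$ onto $\mathbb C$. We can therefore fix a real matrix $W=[w_1,\dots,w_k]$ with
\begin{equation}\label{eq:w}
\xi^*w_jv_j^T\xi=1-\ii\qquad(j\in[k]).
\end{equation}
For small $\delta>0$ and $|t|\le\delta^2$, put
\[
M(t)=\begin{bmatrix}S_0-\delta^5I+\delta WV^T&\ \delta WL-UT\\ V^T&L\end{bmatrix}.
\]
The first three columns do not depend on $t$, and column $3+j$ is an affine function of $t_j$ alone. Let the first three blocks of $A$ be the first three columns of $M(t)$. Let block $3+j$ consist of the two values of column $3+j$ at $t_j=\pm\delta^2$. The matrices $(AEK)_\alpha$ of Definition~\ref{def:D} are then exactly the matrices $M(t)_\alpha D$ with $|t|\le\delta^2$ and $D$ positive diagonal.

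As $\delta\to0$, $M(t)$ tends uniformly to a block triangular matrix with diagonal blocks $S_0$ and $I$. So $M(t)$ is a P-matrix for small $\delta$. The Schur complement of the lower right block of $M(0)$ is $S_0-\delta^5I$, which is not semistable. By Lemma~\ref{lem:square}(i), $M(0)$ is not D-semistable. Hence $A$ is not D-stable.

Now suppose an input is inactive. If it is one of the first three, then $[3]\not\subseteq\alpha$. If it lies in block $3+j$, then either $t_j=\pm\delta^2$, or the whole block is off and we may set $t_j=\delta^2$ without changing $M(t)_\alpha$. By Lemma~\ref{lem:square}(ii), the following claim completes the proof.

\medskip\noindent\emph{Claim.} For all sufficiently small $\delta$ and all $|t|\le\delta^2$, if $[3]\not\subseteq\alpha$ or $|t|=\delta^2$, then $\det(M(t)_\alpha+\ii X)\ne0$ for every positive $X=\diag(x_j)_{j\in\alpha}$.

\subsubsection*{Eliminating the Attached Loops}

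Let $\alpha_0=\alpha\cap[3]$. Define $H=\diag(h_1,\dots,h_k)$ by
\[
h_j=\frac{\ii x_{3+j}}{1+\ii x_{3+j}}\quad\text{if }3+j\in\alpha,\qquad h_j=1\quad\text{otherwise}.
\]
Each $h_j$ has modulus at most $1$ and non-negative real and imaginary parts. Put
\[
\Delta=(\delta W-UTL^{-1})\,H\,\big(I+GT(I-H)\big)^{-1}V^T,\qquad R=S(t)-\delta^5I+\Delta .
\]
We assert that
\begin{equation}\label{eq:elim}
\det(M(t)_\alpha+\ii X)=\det(R_{\alpha_0}+\ii X_{\alpha_0})\prod_{j\in\alpha\setminus\alpha_0}(1+\ii x_j).
\end{equation}
First let $\alpha\supseteq\{4,\dots,m\}$, and put $X'=\diag(x_4,\dots,x_m)$. The triangular matrix $L+\ii X'$ has determinant $\prod_{j\ge4}(1+\ii x_j)$, and
\[
L(L+\ii X')^{-1}=I-H\big(I+GT(I-H)\big)^{-1}.
\]
Since $\delta WL-UT=(\delta W-UTL^{-1})L$, we obtain
\[
S_0-\delta^5I+\delta WV^T-(\delta WL-UT)(L+\ii X')^{-1}V^T=R .
\]
So \eqref{eq:elim} is Schur's determinant formula. To remove an index $j\ge4$ from $\alpha$, divide by $1+\ii x_j$ and let $x_j\to\infty$. This proves \eqref{eq:elim} in general.

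Since $T=O(\delta^2)$, we have $\Delta=\delta\sum_jh_jw_jv_j^T+O(\delta^2\|H\|)$, where $\|H\|=\max_j|h_j|$. Also $\re((1-\ii)h_j)=\re h_j+\im h_j\ge|h_j|$. With \eqref{eq:w} this gives, uniformly in $t$, $\alpha$ and $X$,
\begin{equation}\label{eq:push}
\|\Delta\|=O(\delta\|H\|),\qquad \re(\xi^*\Delta\xi)\ge(1-O(\delta))\,\delta\|H\| .
\end{equation}

\subsubsection*{Proof of the Claim}

Suppose the claim fails along a sequence $\delta\to0$, with $t$ and $X$ depending on $\delta$. We may assume that $\alpha$ is constant. By \eqref{eq:elim}, $\alpha_0$ is nonempty and $\det(R_{\alpha_0}+\ii X_{\alpha_0})=0$.

Put $Y=(I+\ii X_{\alpha_0})^{-1}$, so that $\|Y\|\le1$ and $\det(I+(R-I)_{\alpha_0}Y)=0$. Since $R\to S_0$, it follows that
\begin{equation}\label{eq:limit}
\det(I+2P_{\alpha_0}Y)\to0 .
\end{equation}
If $\alpha_0\ne[3]$, this determinant equals $1$. Hence $\alpha_0=[3]$, and so $|t|=\delta^2$.

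Now \eqref{eq:limit} says that $\prod_{j=1}^3(1+\ii x_j)\to-8$. In particular $x_1,x_2,x_3$ are bounded. At a limit point write $x_j=\tan\varphi_j$ with $0\le\varphi_j<\pi/2$. Then $\sum_j\varphi_j=\pi$ and $\prod_j\cos\varphi_j=1/8$, and strict concavity of $\log\cos$ forces all $\varphi_j=\pi/3$. Therefore
\[
D=\sqrt3\,\diag(x_1,x_2,x_3)^{-1}\to I .
\]

For a complex matrix $N$ near $S_0$, let $\lambda(N)$ be its unique eigenvalue near $-\ii\sqrt3$. This function is analytic, and $\lambda'(S_0)[\Delta]=\xi^*\Delta\xi$ because $S_0$ is normal. From $\det(RD+\ii\sqrt3\,I)=0$ and $RD\to S_0$ we get, for small $\delta$,
\begin{equation}\label{eq:zero}
\re\lambda(RD)=0 .
\end{equation}

On the other hand, let $S'=S(t)-\delta^5I$. By \eqref{eq:min}, $\Phi(S')\ge\delta^4-O(\delta^5)>0$. So $S'$ is D-stable by Lemma~\ref{lem:square}(iii), and $\re\lambda(S'D)>0$. Since $RD=S'D+\Delta D$, continuity of $\lambda'$ and $D\to I$ give
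\[
\lambda(RD)-\lambda(S'D)=\xi^*\Delta\xi+o(\|\Delta\|).
\]
By \eqref{eq:push}, the right side has non-negative real part for small $\delta$. Thus $\re\lambda(RD)>0$, which contradicts \eqref{eq:zero}. This proves the claim and the lemma. \qed

\section{Proof of Theorem \ref{thm:half}(iii)}\label{app:gap}

The phenomenon used here is the known gap between the structured singular value and its diagonal scaling bound \cite{packard}. We give a direct example. With $P$ as in Appendix~\ref{app:extremal}, let
\[
N=\begin{bmatrix}2I+P+P^2&-2I-P\\ P^2-2P&I\end{bmatrix}.
\]
For $w=(x,x')\in\mathbb C^3\times\mathbb C^3$, the identity $P^T=P^2$ gives $\re(w^*Nw)=\|x'-(I+P)x\|^2$. If $x'=(I+P)x$, then $Nw=(-2Px,\ (I-P+P^2)x)$. In that case the six numbers $\re(\overline{w_j}(Nw)_j)$ are
\begin{equation}\label{eq:six}
-2\re(\overline{x_j}x_{j+1}),\qquad
|x_j|^2-|x_{j+1}|^2+\re\big((\overline{x_j}+\overline{x_{j+1}})x_{j+2}\big)\qquad(j\bmod3).
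\end{equation}

Suppose $\re(\overline{w_j}(Nw)_j)\le0$ for all six $j$. Summing shows that $x'=(I+P)x$ and that all numbers in \eqref{eq:six} vanish. Then $x_1,x_2,x_3$ are pairwise orthogonal vectors of equal length in the plane, so $w=0$. Thus $N$ satisfies \eqref{eq:star}, and so does $N\oplus I_{m-6}$. By compactness of the unit sphere, \eqref{eq:star} is an open condition. Fix $\mu>0$ so small that it holds for $N'=(N-\mu I)\oplus I_{m-6}$.

For $l=1,2,3$ let $w^l=(e_l,(I+P)e_l)$. Each expression in \eqref{eq:six} sums to zero over $x=e_1,e_2,e_3$. Hence, for every real matrix $B$ close enough to $N-\mu I$,
\[
\sum_{l=1}^3w^l_j(Bw^l)_j<0\qquad(j=1,\dots,6).
\]
So $\sum_l(w^l)^TD^{-1}Bw^l<0$ for every positive diagonal $D$, and $B$ is not Volterra-Lyapunov stable. Neither is any matrix with $B$ as a principal submatrix.

Every real matrix near $N'$ is therefore half-plane stable and not Volterra-Lyapunov stable. The required open set consists of the matrices $A$ in which, for each $j$, all columns of block $j$ are sufficiently close to column $j$ of $N'$. \qed

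\begin{thebibliography}{99}

\bibitem{ackermann} J. Ackermann. Does it suffice to check a subset of multilinear parameters in robustness analysis? \emph{IEEE Trans. Automat. Control}, 37:487--488, 1992.

\bibitem{bhh} A. C. Bartlett, C. V. Hollot, and L. Huang. Root locations of an entire polytope of polynomials: It suffices to check the edges. \emph{Math. Control Signals Systems}, 1:61--71, 1988.

\bibitem{cain} B. E. Cain. Real, $3\times3$, D-stable matrices. \emph{J. Res. Nat. Bur. Standards Sect. B}, 80:75--77, 1976.

\bibitem{campo} P. J. Campo and M. Morari. Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain. \emph{IEEE Trans. Automat. Control}, 39:932--943, 1994.

\bibitem{casasanta} J.-P. Casasanta and J. W. Simpson-Porco. A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems. arXiv:2603.13608, 2026.

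\bibitem{cosw} Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. Appl. Math.}, 32:88--187, 2004.

\bibitem{cross} G. W. Cross. Three types of matrix stability. \emph{Linear Algebra Appl.}, 20:253--263, 1978.

\bibitem{ff} M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.

\bibitem{johnson} C. R. Johnson. A characterization of the nonlinearity of D-stability. \emph{J. Math. Econom.}, 2:87--91, 1975.

\bibitem{jt} C. R. Johnson and M. J. Tsatsomeros. Convex sets of nonsingular and P-matrices. \emph{Linear Multilinear Algebra}, 38:233--239, 1995.

\bibitem{lee} J. Lee and T. F. Edgar. Conditions for decentralized integral controllability. \emph{J. Process Control}, 12:797--805, 2002.

\bibitem{packard} A. Packard and J. Doyle. The complex structured singular value. \emph{Automatica}, 29:71--109, 1993.

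\bibitem{su2024} S. W. Su. Special stable matrices and their non-square counterpart. arXiv:2401.00367, 2024.

\bibitem{su2025} S. W. Su, Z. Zhang, B. Celler, and A. Savkin. Distributed integral controllability for non-square processes: A comprehensive study and numerical analysis. \emph{J. Franklin Inst.}, 362:107338, 2025.

\bibitem{tong2024} Y. Tong and S. W. Su. Sufficient D-stability conditions for non-square matrices. arXiv:2406.15440, 2024.

\bibitem{tong2026} Y. Tong and S. W. Su. Feasible pairings for decentralized integral controllability of non-square systems. arXiv:2603.01076, 2026.

\bibitem{wang} L. Wang, Z. Wang, and W. Yu. Stability of polytopic polynomial matrices. arXiv:math/0202238, 2002.

\bibitem{yufan} C.-C. Yu and M. K. H. Fan. Decentralized integral controllability and D-stability. \emph{Chem. Eng. Sci.}, 45:3299--3309, 1990.

\bibitem{zhang} Y. Zhang, S. Su, A. Savkin, B. Celler, and H. Nguyen. Multiloop integral controllability analysis for nonlinear multiple-input single-output processes. \emph{Ind. Eng. Chem. Res.}, 56:8054--8065, 2017.

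\end{thebibliography}

\end{document}
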